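# Differentiability of $I$-projections and copula-like inference for discrete bivariate distributions with arbitrary countable supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojadinovic and Martini (2024) proved that the $I$-projection of a finite bivariate probability mass function (p.m.f.) on a Fréchet class is differentiable, and deduced the asymptotic normality of the empirical copula p.m.f. Later extensions also require finite supports. We prove that, on countable supports, the projection is Hadamard differentiable, from a weighted $\ell^1$ norm to the supremum norm, at every p.m.f. at which it exists. Nothing is assumed about zeros, odds ratios or tails. We then show that the iterative proportional fitting procedure (IPFP), run on the unsmoothed contingency table, gives an asymptotically normal estimator under one summability condition on the rows and columns. A second condition gives weak convergence in total variation. Examples show in what sense both conditions are sharp. With three margins, the projection can be neither differentiable nor continuous.

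**MSC subject classifications:** Primary 62H17; secondary 62G20, 60F05.

**Keywords and phrases:** count data, discrete copula, Hadamard differentiability, $I$-projection, iterative proportional fitting, network flows.

## 1. Introduction

Consider discrete random variables $X$ and $Y$ with $r$ and $s$ possible values, where $r$ and $s$ may be infinite, as happens for count data. After relabeling, $(X,Y)$ lies in $I_{r,s}=I_r\times I_s$, where $I_r=\{1,\dots,r\}$ for finite $r$ and $I_\infty=\{1,2,\dots\}$. Neither the p.m.f. $p$ of $(X,Y)$ nor its support is known.

Geenens (2020) proposed to describe the dependence between $X$ and $Y$ by the p.m.f. that has the odds ratios of $p$ and uniform margins. This *copula p.m.f.* is the $I$-projection of $p$, in the sense of Csiszár (1975), on a Fréchet class. The uniform margins serve only to select a representative. They do not exist on infinite sets, so we work with arbitrary fixed reference margins $a$ and $b$, for example geometric ones.

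Inference for copula p.m.f.s was initiated by Kojadinovic and Martini (2024). For finite $r$ and $s$, their Proposition 2.5 states that the projection is differentiable, and their Proposition 4.3 gives the limiting distribution of a smoothed plug-in estimator when $p$ is strictly positive. Geenens, Kojadinovic and Martini (2024) extended the first result to $\phi$-projections on finite spaces. Geenens, Kojadinovic and Martini (2025) extended the second to finite multiway tables with structural zeros, and explicitly left infinite supports open.

Infinite supports raise two difficulties. The linearized marginal constraints need not have a bounded inverse, so the implicit function theorem is not available. Moreover, the empirical p.m.f. has finite support, so it never has an $I$-projection.

Our first and main contribution, Proposition 2.3, is a differentiability result that holds on every countable support. Its only assumption on $p$ is that the projection exists. It comes with a Lipschitz bound whose constants are universal, and it covers perturbed tables that cannot be fitted exactly to $a$ and $b$.

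The second contribution is statistical. We estimate the copula p.m.f. by the limit of the odd steps of the IPFP applied to the raw contingency table. This estimator is always defined, and needs neither smoothing nor knowledge of the support. Propositions 3.1 and 3.4 give its Gaussian limit in the supremum norm and in total variation.

The third contribution delimits these results. Propositions 4.1 and 4.2 concern the sharpness of the two summability conditions. Proposition 4.3 shows that, in contrast with the finite case, the restriction to two margins is necessary.

Several other works are related to ours.

- Bickel, Ritov and Wellner (1991) studied estimation when the distribution already has the prescribed margins and is bounded below by a multiple of their product. The projection on additive functions in our derivative appears in their work, and also in Duan, Lyu and Powell (2026b).
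- Hundrieser, Klatt and Munk (2021) proved the Hadamard differentiability of entropic transport plans on countable spaces, under conditions on the cost. They perturb the margins and keep a positive kernel fixed, whereas here the kernel is estimated and contains zeros.
- Duan, Lyu and Powell (2026a) proved Lipschitz stability with respect to the kernel for bounded costs. Like them, we compare the fitted table with the perturbed table multiplied by the population scaling factors. For the stability of finite matrix scaling, see also Malavolta et al. (2026).

Section 2 introduces approximate fits and states the differentiability result. Section 3 deals with estimation and Section 4 with sharpness. Section 5 concludes, and the proofs are gathered in four appendices.

## 2. $I$-projections on countable Fréchet classes and the IPFP

### 2.1. Notation

Elements $e=(i,j)$ of $I_{r,s}$ are called *cells*, real functions of the cells are *arrays*, and nonnegative summable arrays are *tables*. Products of arrays are entrywise, $\mathbf 1_e$ is the indicator of the cell $e$, and $\langle g,F\rangle=\sum_e g_eF_e$.

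A *line* is a row or a column, and $V$ is the set of lines. For a summable array $F$, let $mF\in\ell^1(V)$ be the family of its line sums $F_{i+}$ and $F_{+j}$. Let
$$
\|F\|_*=\sup_{v\in V}\sum_{e\in v}|F_e|.
$$
Then $\|F\|_\infty\le\|F\|_*\le\|F\|_1$ and $\|mF\|_1\le2\|F\|_1$. We write $\ell^1(T)$ for the summable arrays that vanish outside $T\subset I_{r,s}$. We write $c_0$ for the closure of the finitely supported arrays under $\|\cdot\|_\infty$.

Throughout, $a$ and $b$ are strictly positive p.m.f.s on $I_r$ and $I_s$, and $\Gamma_{a,b}$ is the Fréchet class of p.m.f.s with these margins. The marginal error of a table $y$ is
$$
\operatorname{err}(y)=\sum_i|y_{i+}-a_i|+\sum_j|y_{+j}-b_j|.
$$

### 2.2. $I$-projections and approximate fits

Let $D(y\|x)=\sum_ey_e\log(y_e/x_e)$ be the Kullback–Leibler divergence. If $x$ is a p.m.f. and $D(y\|x)<\infty$ for some $y\in\Gamma_{a,b}$, then $D(\cdot\|x)$ has a unique minimizer $\mathcal I_{a,b}(x)$ on $\Gamma_{a,b}$ (Csiszár, 1975, Theorem 2.1). We then say that the $I$-projection of $x$ *exists*.

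A *cycle* $C$ is given by $k\ge2$ distinct rows $i_1,\dots,i_k$ and $k$ distinct columns $j_1,\dots,j_k$. With $i_{k+1}=i_1$, its cells form the two sets
$$
C^+=\{(i_l,j_l):l\le k\},\qquad C^-=\{(i_{l+1},j_l):l\le k\}.
$$
Reversing the cycle exchanges them. The array $\chi_C=\mathbf 1_{C^+}-\mathbf 1_{C^-}$ has zero line sums.

For a table $x$, let $\mathcal S(x)$ be the set of tables $y$ such that $\operatorname{supp}(y)\subset\operatorname{supp}(x)$ and
$$
\prod_{e\in C^+}\frac{y_e}{x_e}=\prod_{e\in C^-}\frac{y_e}{x_e}\qquad\text{for every cycle }C\subset\operatorname{supp}(x).\tag{2.1}
$$
This says that $y$ keeps the generalized odds ratios of $x$. Condition (2.1) is preserved by rescaling rows and columns and by entrywise limits.

**Proposition 2.1** (Comparison of tables with the same odds ratios). *If $y,z\in\mathcal S(x)$, then*
$$
\|y-z\|_\infty\le\tfrac12\|my-mz\|_1\qquad\text{and}\qquad\|y-z\|_*\le\|my-mz\|_1.
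$$

This is a countable version of a classical type of bound for convex network flows; see Rockafellar (1984) and Granot and Veinott (1985). It is proven in Appendix A.

For $\delta\ge0$, we call $y$ a *$\delta$-fit* of $x$ if $y\in\mathcal S(x)$ and
$$
\operatorname{err}(y)\le\operatorname{err}(z)+\delta\quad\text{for every table }z\text{ with }\operatorname{supp}(z)\subset\operatorname{supp}(x).\tag{2.2}
$$

### 2.3. The IPFP for finitely supported tables

Let $x$ be a p.m.f. with finite support. The map $\mathcal R_a$ rescales each nonzero row $i$ to have sum $a_i$, and $\mathcal C_b$ rescales each nonzero column $j$ to have sum $b_j$. Zero lines are left unchanged.

Gietl and Reffel (2013) proved that, for a finite nonnegative matrix without zero lines and positive target margins, the odd steps of the IPFP converge, as do the even steps. Apply this to the nonzero lines of $x$. Normalizing the restrictions of $a$ and $b$ to these lines only multiplies the odd steps by a constant. Hence
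$$
\mathcal F(x)=\lim_{N\to\infty}\mathcal R_a\circ(\mathcal C_b\circ\mathcal R_a)^{N}(x)\tag{2.3}
$$
always exists. Its $i$th row sum is $a_i$ or $0$.

**Proposition 2.2** (Projections and IPFP limits are fits). *Let $x$ be a p.m.f.*

1. *If $\mathcal I_{a,b}(x)$ exists, it is the unique $0$-fit of $x$.*
2. *If $x$ has finite support, $\mathcal F(x)$ is a $0$-fit of $x$.*

The second assertion is essentially known from the $L^1$ analysis of the IPFP (Pukelsheim, 2014). Appendix A contains a proof of both.

### 2.4. Differentiability results

From now on, $p$ is a p.m.f. for which $u=\mathcal I_{a,b}(p)$ exists. Let $T=\operatorname{supp}(u)$, which may be smaller than $\operatorname{supp}(p)$. Put $w=u/p$ on $T$ and $w=0$ elsewhere.

A table $x$ is *admissible* if $\operatorname{supp}(x)\subset\operatorname{supp}(p)$ and $wx$ is summable. Its deviation from $p$ is measured by
$$
\xi(x)=w(x-p)=wx-u\in\ell^1(T).
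$$
Let $\mathcal A$ be the space of arrays $(i,j)\mapsto f_i+g_j$ with $f$ and $g$ bounded. Let $\Pi$ be the orthogonal projection in $L^2(u)$ on the closure of $\mathcal A$. The following result is proven in Appendix B.

**Proposition 2.3** (Differentiability on countable supports). *Let $r,s\le\infty$ and let $p$ be any p.m.f. whose $I$-projection $u$ exists.*

1. *There is a unique linear map $J$ on $\ell^1(T)$, continuous from $\|\cdot\|_1$ to $\|\cdot\|_*$, such that*
$$
J(ug)=u(g-\Pi g),\qquad g\in L^2(u).\tag{2.4}
$$
*It takes values in $c_0$ and $\|J\zeta\|_*\le3\|\zeta\|_1$. Moreover, $(J\zeta)_e=\langle\kappa^e,\zeta\rangle$, where $\kappa^e=\mathbf 1_e-\Pi\mathbf 1_e$ is bounded by $2$ on $T$.*

2. *If $x$ is admissible and $y$ is a $\delta$-fit of $x$, then*
$$
\|y-u\|_\infty\le\|\xi(x)\|_\infty+\|m\xi(x)\|_1+\delta/2.\tag{2.5}
$$

3. *For every compact set $K\subset\ell^1(V)$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. If $0<t\le\delta$, $x$ is admissible, $\|\xi(x)\|_1\le\delta$ and $m\xi(x)/t\in K$, then every $\delta t$-fit $y$ of $x$ satisfies*
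$$
\operatorname{err}(y)\le\varepsilon t\qquad\text{and}\qquad\|y-u-J\xi(x)\|_*\le\varepsilon t.\tag{2.6}
$$

The third assertion is stronger than Hadamard differentiability, since only the line sums of the perturbation have to be of order $t$. The usual statements follow from it.

**Corollary 2.4** (Hadamard differentiability and delta method).

1. *Let $t_n\downarrow0$ and let $x_n$ be admissible tables with $\xi(x_n)/t_n\to\zeta$ in $\ell^1$. Let $y_n$ be $o(t_n)$-fits of $x_n$, for instance their $I$-projections when these exist. Then $\|(y_n-u)/t_n-J\zeta\|_*\to0$.*
2. *Let $x_n$ be random admissible tables such that $\sqrt n\,\xi(x_n)$ converges weakly to $Z$ in $\ell^1$. Let $y_n$ be $o_P(n^{-1/2})$-fits of $x_n$. Then $\sqrt n(y_n-u)$ converges weakly to $JZ$ in $c_0$.*

**Remark 2.5.** For finite $r$ and $s$, all norms are equivalent. The first assertion then gives the differentiability in Proposition 2.5 of Kojadinovic and Martini (2024), with derivative $h\mapsto J(wh)$. The second, applied to their smoothed table, gives the expansion and the weak limit in their Proposition 4.3, including for dependent observations.

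For infinite supports, the compact set in Proposition 2.3 cannot be replaced by a bounded one, and $\|\cdot\|_*$ cannot be replaced by $\|\cdot\|_1$. See Remark D.1.

## 3. Estimation of copula p.m.f.s

We call $u$ the *copula p.m.f.* of $p$ relative to $(a,b)$. If $u$ and $p$ have the same support, then $p\in\mathcal S(u)$, and by Proposition 2.1 no other element of $\mathcal S(u)$ has the margins of $p$. So $u$ and these margins determine $p$, as in the finite case.

### 3.1. Nonparametric estimation

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $\hat p^{[n]}$ be their empirical p.m.f. With $\mathcal F$ as in (2.3), our estimator is
$$
u^{[n]}=\mathcal F(\hat p^{[n]}).
$$
Its behavior is governed by the quantities
$$
\sigma_v=\Big(\sum_{e\in v\cap T}\frac{u_e^2}{p_e}\Big)^{1/2},\quad v\in V,\qquad\qquad\bar\sigma=\sum_{v\in V}\sigma_v.
$$
The results of this section are proven in Appendix C.

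**Proposition 3.1** (Limiting distribution of $\sqrt n(u^{[n]}-u)$). *Assume that $\bar\sigma<\infty$. Then*
$$
\mathbb E\|u^{[n]}-u\|_\infty\le\frac{3\bar\sigma}{2\sqrt n},\qquad n\ge1,\tag{3.1}
$$
*and*
$$
\sqrt n\,\big\|u^{[n]}-u-J\xi(\hat p^{[n]})\big\|_*\to0\quad\text{in probability}.\tag{3.2}
$$
*Moreover, $\sqrt n(u^{[n]}-u)$ converges weakly in $c_0$ to a centered Gaussian array $G$ with*
$$
\operatorname{cov}(G_e,G_{e'})=\sum_{f\in T}\frac{u_f^2}{p_f}\,\kappa^e_f\,\kappa^{e'}_f.\tag{3.3}
$$

The limiting variances need not be computed in practice. Let $u^{[n],*}$ be the estimator obtained from $n$ draws with replacement from the sample.

**Corollary 3.2** (Moment estimators and the bootstrap). *Assume that $\bar\sigma<\infty$ and let $g$ be a summable array. Then $\sqrt n\langle g,u^{[n]}-u\rangle$ is asymptotically centered normal with variance*
$$
\sum_{e\in T}\frac{u_e^2}{p_e}(g-\Pi g)_e^2.
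$$
*The conditional law of $\sqrt n\langle g,u^{[n],*}-u^{[n]}\rangle$ given the sample converges weakly, in probability, to the same limit.*

For example, let $r,s\ge2$ and consider the scores $A_i=a_i/2+\sum_{k>i}a_k$ and $B_j=b_j/2+\sum_{k>j}b_k$. For uniform margins, their correlation under $u$ is Yule's coefficient as defined by Geenens (2020). In general, it is a known affine function of $\sum_{i,j}A_iB_ju_{ij}$. The array $(A_iB_j)$ is summable as soon as $a$ and $b$ have finite means.

**Example 3.3.** The condition $\bar\sigma<\infty$ is automatic on finite supports. It also holds in the following two cases.

1. The weight $w$ is bounded and $\sum_i\sqrt{a_i}+\sum_j\sqrt{b_j}<\infty$. Indeed, $\sigma_v^2\le\|w\|_\infty(mu)_v$. For such margins this covers every $p\in\Gamma_{a,b}$, whatever its support and dependence.

2. The p.m.f. $p$ is strictly positive, its odds ratios are at most some $c<\infty$, and
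$$
\sum_i\frac{a_i}{\sqrt{p_{i+}}}+\sum_j\frac{b_j}{\sqrt{p_{+j}}}<\infty.
$$
Summing $p_{il}p_{kj}\le c\,p_{ij}p_{kl}$ over $k$ and $l$ gives $p_{ij}\ge p_{i+}p_{+j}/c$. Hence $\sum a_i^2b_j^2/p_{ij}<\infty$, so $u$ exists. By (2.1), $u_{ij}u_{kl}\le c\,u_{il}u_{kj}$, and therefore $u_{ij}\le c\,a_ib_j$. Thus $\bar\sigma\le2\sum_eu_e/\sqrt{p_e}<\infty$.

### 3.2. Convergence in total variation

For $t\in(0,1]$, let
$$
L_a(t)=\sum_i\min\big(1,\sqrt{a_i/t}\big).
$$
If $a_i$ decreases at least geometrically, $L_a(t)$ is bounded by a multiple of $1+\log(1/t)$.

**Proposition 3.4** (Weak convergence in total variation). *If*
$$
\sum_{e\in T}\frac{u_e}{\sqrt{p_e}}\,L_a(p_e)<\infty,\tag{3.4}
$$
*then $\bar\sigma<\infty$ and $\sqrt n(u^{[n]}-u)$ converges weakly to $G$ in $\ell^1$.*

**Remark 3.5.** By the Borisov–Durst theorem (see Dudley, 1999, Section 7.3), $\sqrt n(\hat p^{[n]}-p)$ converges weakly in $\ell^1$ if and only if $\sum_e\sqrt{p_e}<\infty$. For $u=p$ and geometric $a$, condition (3.4) exceeds this only by a logarithmic factor.

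## 4. Sharpness of the assumptions

The three results below are proven in Appendix D. The first shows that, in Proposition 3.1, summability cannot be replaced by domination by any given nonsummable sequence. This is so even for the rows alone, and for geometric margins.

**Proposition 4.1** (Sharpness of $\bar\sigma<\infty$). *Let $a_i=b_i=2^{-i}$, $i\ge1$, and let $\gamma_i\ge0$ satisfy $\sum_i\gamma_i=\infty$. There is a p.m.f. $p$, whose $I$-projection $u$ exists and has the same support, such that:*

1. *$\sigma_v$ is summable over the columns;*
2. *$\sigma_v=O(\gamma_i+2^{-i/2})$ when $v$ is the $i$th row;*
3. *$\sqrt n\|u^{[n]}-u\|_\infty$ is not bounded in probability.*

The first property implies that all the variances in (3.3) are finite. Finite variances are therefore not enough.

The second result shows that the logarithm produced by (3.4) for geometrically decreasing margins cannot be replaced by a factor of smaller order.

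**Proposition 4.2** (Sharpness of the logarithmic factor). *Let $\psi:(0,1]\to[1,\infty)$ satisfy $\psi(t)=o(\log(1/t))$ as $t\to0$. There are margins with $a_i+b_i=O(2^{-i})$ and a p.m.f. $p$ with $I$-projection $u$ such that*
$$
\sum_{e\in T}\frac{u_e}{\sqrt{p_e}}\,\psi(p_e)<\infty,
$$
*but $\sqrt n\|u^{[n]}-u\|_1$ is not bounded in probability.*

Finally, Proposition 2.3 has no trivariate analog.

**Proposition 4.3** (Failure with three margins). *There is a p.m.f. $p$ on a product of three countable sets with the following properties, where $\mathcal I$ is the $I$-projection on the class of p.m.f.s having the three univariate margins of $p$.*

1. *There are p.m.f.s $x_k\to p$ in $\ell^1$, supported in $\operatorname{supp}(p)$, whose projections exist and do not converge entrywise to $\mathcal I(p)=p$.*
2. *There are $e,e'\in\operatorname{supp}(p)$ such that the entry at $e$ of $\mathcal I(p+t\mathbf 1_e-t\mathbf 1_{e'})$ is not differentiable at $t=0$.*

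## 5. Concluding remarks

For two margins, the existence of the $I$-projection is enough for its differentiability on any countable support. The IPFP applied to the raw table then gives an asymptotically normal estimator whenever $\bar\sigma<\infty$. Some questions remain.

- Propositions 4.1 and 4.2 concern the estimator $u^{[n]}$ and conditions of the stated form. They do not make these conditions necessary for each individual $p$, and a bias-corrected estimator might require less.
- We fixed summable reference margins. Another approach to infinite supports, considered by Geenens (2020), takes limits of uniform copula p.m.f.s on truncated supports. That object is not studied here.
- Pseudo-likelihood estimators and chi-square statistics typically involve unbounded weights on infinite supports. Their analysis would call for weighted versions of Proposition 3.4.

## Appendix A: Proofs of Propositions 2.1 and 2.2

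A cycle $C$ is *conformal* to an array $F$ if $F>0$ on $C^+$ and $F<0$ on $C^-$. The array is *acyclic* if no cycle is conformal to it. We shall use the following fact: if a summable family has sum zero, the sum of any subfamily is at most half its $\ell^1$ norm in absolute value.

**Lemma A.1.** *If $F$ is summable and acyclic, then $\|F\|_\infty\le\frac12\|mF\|_1$ and $\|F\|_*\le\|mF\|_1$.*

*Proof.* Define a directed graph on $V$ as follows. The cell $(i,j)$ gives an arc of weight $|F_{ij}|$, from row $i$ to column $j$ if $F_{ij}>0$, and in the opposite direction if $F_{ij}<0$. Since $F$ is acyclic, the graph has no closed directed walk. The net outflow is $F_{i+}$ at row $i$ and $-F_{+j}$ at column $j$, and these numbers sum to zero.

Fix $v\in V$, and let $U$ be the set of lines reachable from $v$ by a nonempty directed path. Then $v\notin U$, no arc leaves $U$, and every arc leaving $v$ enters $U$. By absolute summability, the total weight entering $U$ is minus the sum of the net outflows over $U$. The total weight leaving $v$ is thus at most $\frac12\|mF\|_1$.

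Applying this to $-F$ gives the same bound for the weight entering $v$. Both claims follow. ∎

**Proof of Proposition 2.1.** Suppose that a cycle $C$ is conformal to $y-z$. Then $y>0$ on $C^+$ and $z>0$ on $C^-$, so $C\subset\operatorname{supp}(x)$. Moreover,
$$
\prod_{C^+}\frac{y_e}{x_e}>\prod_{C^+}\frac{z_e}{x_e}=\prod_{C^-}\frac{z_e}{x_e}>\prod_{C^-}\frac{y_e}{x_e},
$$
which contradicts (2.1). Hence $y-z$ is acyclic and Lemma A.1 applies. ∎

**Proof of Proposition 2.2.** *Assertion 1.* Let $y=\mathcal I_{a,b}(x)$ and let $C\subset\operatorname{supp}(x)$ be a cycle. If $y>0$ on $C^-$, then $y+\theta\chi_C\in\Gamma_{a,b}$ for small $\theta>0$. The right derivative of $D(y+\theta\chi_C\|x)$ at $0$ must be nonnegative, which gives
$$
\prod_{C^+}y_e/x_e\ge\prod_{C^-}y_e/x_e.
$$
This inequality is trivial if $y$ vanishes somewhere on $C^-$. Reversing the cycle yields (2.1). Since $\operatorname{err}(y)=0$, the table $y$ is a $0$-fit. Any other $0$-fit has the same margins, so it equals $y$ by Proposition 2.1.

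*Assertion 2.* Let $y^N$ be the $N$th term in (2.3) and let $y=\mathcal F(x)$. Each $y^N$ is a rescaling of $x$, so $y\in\mathcal S(x)$.

On the nonzero lines of $x$, write $y^{N+1}_{ij}=\alpha_i^N\beta_j^Ny^N_{ij}$, where
$$
\beta_j^N=b_j/y^N_{+j},\qquad\alpha_i^N=a_i/\mathcal C_b(y^N)_{i+}.
$$
All iterates have total mass at most $1$, so $\beta_j^N\ge b_j$ and $\alpha_i^N\ge a_i$. As there are finitely many nonzero lines, the two denominators therefore stay bounded away from zero. Hence the factors converge to limits $\alpha_i,\beta_j\in(0,\infty)$. The sequence $(y^N_{ij})_N$ is bounded, so $\alpha_i\beta_j\le1$ on $\operatorname{supp}(x)$, with equality where $y_{ij}>0$.

Let $A$ be the set of nonzero rows with $\alpha_i<1$, and let $B=\{j\in I_s:y_{+j}<b_j\}$. The set $B$ consists of the zero columns of $x$ and of the columns with $\beta_j>1$. Therefore:

- if $x_{ij}>0$ and $j\in B$, then $i\in A$;
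- if $y_{ij}>0$ and $i\in A$, then $j\in B$.

It follows that $\sum_{j\in B}y_{+j}=\sum_{i\in A}a_i$.

For any table $z$, the numbers $z_{i+}-a_i$ and $b_j-z_{+j}$ together sum to zero. For $z=y$, the only positive ones are those with $j\in B$. Thus
$$
\tfrac12\operatorname{err}(y)=\sum_{j\in B}b_j-\sum_{i\in A}a_i.
$$
If $\operatorname{supp}(z)\subset\operatorname{supp}(x)$, the first implication gives $\sum_{B}z_{+j}\le\sum_Az_{i+}$. Hence
$$
\tfrac12\operatorname{err}(y)\le\sum_{j\in B}(b_j-z_{+j})+\sum_{i\in A}(z_{i+}-a_i)\le\tfrac12\operatorname{err}(z).\qquad∎
$$

## Appendix B: Proofs of Proposition 2.3 and Corollary 2.4

The idea is to correct the margins only approximately, by a bounded rescaling, and to let Proposition 2.1 absorb the remaining error. Let $M$ be the closure of $m(\ell^1(T))$ in $\ell^1(V)$.

**Lemma B.1.** *The subspace $M_0=\{m(u\varphi):\varphi\in\mathcal A\}$ is dense in $M$. There is a linear map $Q:M\to c_0$, with values vanishing outside $T$, such that*
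$$
\|Qd\|_\infty\le\tfrac12\|d\|_1,\qquad\|Qd\|_*\le\|d\|_1,\qquad Qm(ug)=u\,\Pi g\ \text{ for all }g\in L^2(u).
$$

*Proof.* An array $\varphi\in\mathcal A$ has the same sum over $C^+$ and $C^-$ for every cycle $C$, so $u\varphi$ is acyclic. By Lemma A.1, the formula $Qm(u\varphi)=u\varphi$ defines a linear map on $M_0$ that satisfies both bounds. Extend it by continuity to the closure of $M_0$.

Let $g\in L^2(u)$. Indicators of lines belong to $\mathcal A$, so $m(ug)=m(u\Pi g)$. Choose $\varphi_k\in\mathcal A$ converging to $\Pi g$ in $L^2(u)$. By the Cauchy–Schwarz inequality, $u\varphi_k\to u\Pi g$ in $\ell^1$. Hence $m(ug)$ lies in the closure of $M_0$, and $Qm(ug)=u\Pi g$.

The arrays $ug$ include all finitely supported elements of $\ell^1(T)$. So the closure of $M_0$ is $M$. ∎

**Proof of Proposition 2.3.** *Assertion 1.* Put
$$
J\zeta=\zeta-Qm\zeta.\tag{B.1}
$$
Lemma B.1 gives (2.4), as well as $\|J\zeta\|_*\le3\|\zeta\|_1$ and $\|J\zeta\|_\infty\le2\|\zeta\|_1$. Uniqueness follows from the density of the arrays $ug$ in $\ell^1(T)$.

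For $e,f\in T$, (2.4) and the self-adjointness of $\Pi$ give
$$
(J\mathbf 1_f)_e=u_e\kappa^f_e/u_f=\kappa^e_f.
$$
Hence $|\kappa^e_f|\le2$, and $(J\zeta)_e=\langle\kappa^e,\zeta\rangle$ by linearity and continuity. For $e\notin T$, both sides vanish.

*Assertion 2.* Write $\xi=\xi(x)$. We have $u\in\mathcal S(p)$ by Proposition 2.2, and every cycle in $\operatorname{supp}(x)$ lies in $\operatorname{supp}(p)$. Therefore
$$
wx=u+\xi\in\mathcal S(x).
$$
Since $\operatorname{err}(wx)=\|m\xi\|_1$, (2.2) gives $\operatorname{err}(y)\le\|m\xi\|_1+\delta$. Proposition 2.1 then yields $\|y-wx\|_\infty\le\|m\xi\|_1+\delta/2$, which implies (2.5).

*Assertion 3.* Let $\eta=\varepsilon/9$. The set $K\cap M$ is compact. By Lemma B.1, there is a finite set $\Phi\subset\mathcal A$ such that every point of $K\cap M$ is within $\eta$ of $m(u\varphi)$ for some $\varphi\in\Phi$. Let $c\ge1$ bound $\|\varphi\|_\infty$ on $\Phi$, and set
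$$
\delta=\min\{1/c,\ \eta/(3c^2)\}.
$$

Let $t$, $x$ and $y$ be as in the statement. Then $d=m\xi/t$ belongs to $K\cap M$. Choose $\varphi\in\Phi$ with $\|d-m(u\varphi)\|_1\le\eta$, and consider
$$
z=wx\exp(-t\varphi)\in\mathcal S(x).
$$
We can write $z=u+\xi-tu\varphi+\rho$, where
$$
\rho=wx\{\exp(-t\varphi)-1+t\varphi\}-t\xi\varphi.
$$
Since $tc\le1$ and $\|wx\|_1\le1+\delta\le2$,
$$
\|\rho\|_1\le2c^2t^2+c\delta t\le3c^2\delta t\le\eta t.
$$
Consequently,
$$
\operatorname{err}(z)=\big\|t\{d-m(u\varphi)\}+m\rho\big\|_1\le3\eta t.
$$
By (2.2), $\operatorname{err}(y)\le4\eta t$. Proposition 2.1 then gives $\|y-z\|_*\le7\eta t$. Finally, by (B.1),
$$
z-u-J\xi=t\,Q\{d-m(u\varphi)\}+\rho,
$$
and the right-hand side has $\|\cdot\|_*$ norm at most $2\eta t$. This proves (2.6). ∎

**Proof of Corollary 2.4.** For the first assertion, apply (2.6) to the compact set formed by the sequence $m\xi(x_n)/t_n$ and its limit, and use the continuity of $J$.

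For the second, $\|\xi(x_n)\|_1\to0$ in probability, and $\sqrt n\,m\xi(x_n)$ is tight by Prohorov's theorem. Thus (2.6) with $t=n^{-1/2}$ gives $\sqrt n\|y_n-u-J\xi(x_n)\|_*\to0$ in probability. The continuous mapping theorem completes the proof. ∎

## Appendix C: Proofs of the results of Section 3

We use a simple tightness criterion. Random elements $Z_n$ of $\ell^1$ are tight if
$$
\sum_k\sup_n\mathbb E|Z_{n,k}|<\infty.\tag{C.1}
$$
Indeed, the sum stays finite after inserting suitable weights $1\le c_k\to\infty$. The sets $\{z:\sum_kc_k|z_k|\le R\}$ are compact, and Markov's inequality applies.

**Proof of Proposition 3.1.** The table $\hat p^{[n]}$ is almost surely admissible. Put $\xi_n=\xi(\hat p^{[n]})$ and $W=\sum_Tu_e^2/p_e$. The sum of the $\sigma_v^2$ over the rows equals $W$, as does the sum over the columns. Hence $\sqrt W\le\bar\sigma/2$.

The array $\xi_n$ is the average of the independent centered arrays $w\mathbf 1_{(X_k,Y_k)}-u$. Therefore
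$$
\mathbb E|(m\xi_n)_v|\le\frac{\sigma_v}{\sqrt n},\qquad
\mathbb E\|\xi_n\|_2^2\le\frac Wn,\qquad
\mathbb E|\xi_{n,e}|\le u_e\min\Big(2,\frac1{\sqrt{np_e}}\Big),\quad e\in T.\tag{C.2}
$$
The first two bounds, Proposition 2.2 and (2.5) give (3.1).

By the first bound and (C.1), $\sqrt n\,m\xi_n$ is tight in $M$. By the third bound and dominated convergence, $\mathbb E\|\xi_n\|_1\to0$. Thus (2.6) with $t=n^{-1/2}$ gives (3.2).

Since $W<\infty$, the central limit theorem in Hilbert spaces shows that $\sqrt n\,\xi_n$ is tight in $\ell^2$, and hence in $c_0$. By (B.1) and the continuity of $Q$, the sequence $\sqrt nJ\xi_n$ is tight in $c_0$. Constants belong to $\mathcal A$, so $\langle\kappa^e,u\rangle=0$ and
$$
(J\xi_n)_e=\frac1n\sum_{k=1}^n(w\kappa^e)(X_k,Y_k).
$$
The summands are centered, with second moment at most $4W$. The multivariate central limit theorem identifies the finite-dimensional limits and gives (3.3). ∎

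**Proof of Corollary 3.2.** The array $\kappa=\sum_eg_e\kappa^e=g-\Pi g$ is bounded on $T$, so $w\kappa\in L^2(p)$. By (3.2),
$$
\langle g,u^{[n]}-u\rangle=\langle w\kappa,\hat p^{[n]}-p\rangle+o_P(n^{-1/2}).
$$
This gives the first claim.

Let $\hat p^{[n],*}$ be the empirical p.m.f. of the resample. For $h\in L^2(p)$, the variable $\langle h,\hat p^{[n],*}\rangle$ has unconditional mean $\langle h,p\rangle$ and variance at most $2\langle h^2,p\rangle/n$. So (C.2) holds for $\xi(\hat p^{[n],*})$ with $n/2$ in place of $n$, and (3.2) holds for $u^{[n],*}$ by the same proof. Subtracting the two expansions gives
$$
\langle g,u^{[n],*}-u^{[n]}\rangle=\langle w\kappa,\hat p^{[n],*}-\hat p^{[n]}\rangle+o_P(n^{-1/2}).
$$
The bootstrap is consistent for the mean of a square-integrable variable (Bickel and Freedman, 1981, Theorem 2.1), which gives the second claim. ∎

For Proposition 3.4, we need a bound that is small on rows of small mass. Its proof starts from the conformal decomposition of a flow into cycles (see Rockafellar, 1984).

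**Lemma C.1.** *Let $x$ be admissible and let $y\in\mathcal S(x)$. For $e\in T$ and $\eta>0$, put*
$$
\varepsilon_e=\Big|\frac{x_e}{p_e}-1\Big|,\qquad\Lambda(\eta)=\sum_{e\in T}u_e\varepsilon_e\min(1,\varepsilon_e/\eta).
$$
*Then, for every row $i$ and every $\eta\in(0,1/2]$,*
$$
\sum_j|y_{ij}-u_{ij}|\le4\eta a_i+4\Lambda(\eta)+\operatorname{err}(y).
$$

*Proof.* *Step 1: decomposition.* Let $F=F^0=y-u$, and enumerate all cycles as $C_1,C_2,\dots$. If $C_k$ is conformal to $F^{k-1}$, put $\theta_k=\min_{e\in C_k}|F^{k-1}_e|$. Otherwise put $\theta_k=0$. Set $F^k=F^{k-1}-\theta_k\chi_{C_k}$.

Each entry moves monotonically towards zero without changing sign. So $F^k$ converges in $\ell^1$ to an array $F^\infty$ with $mF^\infty=mF$, and
$$
|F_e|=|F^\infty_e|+\sum_{k:\,e\in C_k}\theta_k.\tag{C.3}
$$
The cycle $C_k$ is not conformal to $F^k$, hence not to $F^\infty$. Thus $F^\infty$ is acyclic, and $\|F^\infty\|_*\le\operatorname{err}(y)$ by Lemma A.1.

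If $\theta_k>0$, then $C_k$ is conformal to $F$. Every cycle $C$ conformal to $F$ lies in $T$. Indeed, $y>0$ on $C^+$ and $u>0$ on $C^-$, so $C\subset\operatorname{supp}(p)$. Then (2.1) for $u\in\mathcal S(p)$ forces $u>0$ on $C^+$.

*Step 2: expensive cycles.* Let $H=\{e\in T:|F_e|\le u_e\varepsilon_e\}$. Give the cell $e$ the cost $c_e=\min(1,\varepsilon_e/\eta)$ if $e\in H$, and $c_e=0$ otherwise. Call a cycle conformal to $F$ *cheap* if its total cost is less than $1$, and *expensive* otherwise. By (C.3),
$$
\sum_{k:\,C_k\text{ expensive}}\theta_k\le\sum_ec_e|F_e|\le\Lambda(\eta).\tag{C.4}
$$

*Step 3: cheap cycles.* We claim that every cell $e$ of a cheap cycle $C$ satisfies
$$
|F_e|\le2u_e(\varepsilon_e+\eta).\tag{C.5}
$$
This is clear on $C\cap H$, and cheapness gives $\sum_{C\cap H}\varepsilon_e<\eta$.

A cell of $T$ with $x_e=0$ has $\varepsilon_e=1$ and $|F_e|=u_e$, so its cost is $1$. Hence $C\subset\operatorname{supp}(x)$. Since $y>0$ on $C^+$, (2.1) shows that $y>0$ on all of $C$. Define
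$$
\tau_e=\frac{y_ep_e}{u_ex_e}\ \text{ on }C^+,\qquad\tau_e=\frac{u_ex_e}{y_ep_e}\ \text{ on }C^-.
$$
By (2.1) for $y\in\mathcal S(x)$ and for $u\in\mathcal S(p)$, we have $\prod_C\tau_e=1$. Moreover,
$$
\tau_e\ge\frac{1+|F_e|/u_e}{1+\varepsilon_e}\ \text{ on }C^+,\qquad
\tau_e\ge\frac{1-\varepsilon_e}{1-|F_e|/u_e}\ \text{ on }C^-.\tag{C.6}
$$
Thus $\tau_e>1$ on $C\setminus H$, while
$$
\prod_{C\cap H}\tau_e\ge\prod_{C\cap H}(1-\varepsilon_e)\ge1-\eta.
$$
It follows that $\tau_e\le1/(1-\eta)$ on $C\setminus H$. For these cells, (C.6) gives $|F_e|/u_e\le(\varepsilon_e+\eta)/(1-\eta)$ on $C^+$ and $|F_e|/u_e\le\varepsilon_e+\eta$ on $C^-$. This proves (C.5).

*Step 4: summation over the row.* We have $\varepsilon_e\le\eta+\varepsilon_e\min(1,\varepsilon_e/\eta)$. So, by (C.5), the cells of row $i$ that lie on a cheap cycle contribute at most $4\eta a_i+2\Lambda(\eta)$.

A cycle has at most two cells in row $i$. So, by (C.3) and (C.4), the other cells contribute at most $\operatorname{err}(y)+2\Lambda(\eta)$. ∎

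**Proof of Proposition 3.4.** We have $L_a(t)\ge\sum_i\sqrt{a_i}\ge1$. Hence (3.4) implies that $\sum_i\sqrt{a_i}<\infty$ and that $\bar\sigma\le2\sum_Tu_e/\sqrt{p_e}<\infty$.

Take $x=\hat p^{[n]}$ and $y=u^{[n]}$ in Lemma C.1. For $\eta\le1/2$, (2.2) with $z=u\mathbf 1_{\operatorname{supp}(x)}$ gives
$$
\operatorname{err}(y)\le2\sum_{e:\,x_e=0}u_e\le2\Lambda(\eta).
$$
Therefore
$$
\sum_j|u^{[n]}_{ij}-u_{ij}|\le4\eta a_i+6\Lambda(\eta).
$$
This also holds for $\eta>1/2$, because the left-hand side is at most $2a_i$.

Choose $\eta=(na_i)^{-1/2}$, and use $\mathbb E\varepsilon_e\le(np_e)^{-1/2}$ and $\mathbb E\varepsilon_e^2\le(np_e)^{-1}$. With $Z_n=\sqrt n(u^{[n]}-u)$, we obtain
$$
\sup_n\mathbb E\sum_j|Z_{n,ij}|\le4\sqrt{a_i}+6\sum_{e\in T}\frac{u_e}{\sqrt{p_e}}\min\big(1,\sqrt{a_i/p_e}\big).\tag{C.7}
$$
By (3.4), the right-hand side is summable in $i$.

Let $P_k$ set to zero all rows after the $k$th. Since $\|P_kF\|_1\le k\|F\|_*$, the map $P_kJ$ is bounded on $\ell^1$. By (C.1) and (C.2), $\sqrt n\,\xi_n$ is tight in $\ell^1$. So, by (3.2), $P_kZ_n$ is tight in $\ell^1$ for each $k$.

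By (C.7), $\sup_n\mathbb E\|Z_n-P_kZ_n\|_1\to0$ as $k\to\infty$. Hence $Z_n$ is tight in $\ell^1$, and Proposition 3.1 identifies its limit. ∎

## Appendix D: Proofs of the results of Section 4

In the first two proofs, the projection is identified as follows. Suppose that $u\in\mathcal S(p)\cap\Gamma_{a,b}$ and $\sum_eu_e^2/p_e<\infty$. Then $D(u\|p)<\infty$ by Jensen's inequality, so $u=\mathcal I_{a,b}(p)$ by Proposition 2.2.

**Proof of Proposition 4.1.** *Construction.* Replace $\gamma_i$ by $\min(1,\gamma_i+2^{-i})$, and then divide the result by one plus its $i$th partial sum. By the Abel–Dini theorem, we may thus assume that
$$
0<\gamma_i\le1,\qquad\sum_i\gamma_i=\infty,\qquad\sum_i\gamma_i^2<\infty.
$$
Split $\{2,3,\dots\}$ into consecutive blocks $B_l=\{k_l,\dots,k_{l+1}-1\}$ with $\sum_{i\in B_l}\gamma_i\ge lk_l$. Let $n_l\ge4^{k_{l+1}}$ be integers to be chosen later. For $i\in B_l$, put
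$$
\pi_i=2^{-10}/n_l,\qquad\mu_i=\gamma_i\sqrt{\pi_i}\le a_i/4.
$$
Define $u\in\Gamma_{a,b}$ by
$$
u_{i1}=u_{1i}=\mu_i,\quad u_{ii}=a_i-\mu_i\quad(i\ge2),\qquad u_{11}=a_1-\sum_{i\ge2}\mu_i,
$$
with all other entries zero. Then $u_{ii}\ge3a_i/4$ for all $i$. On the same support, define
$$
p_{ii}=c\,u_{ii}\quad(i\ge1),\qquad p_{i1}=c\,\pi_i,\quad p_{1i}=c\,\gamma_i^2\quad(i\ge2).
$$
Whatever the $n_l$, the normalizing constant $c$ lies between $c_1=(2+\sum_i\gamma_i^2)^{-1}$ and $4/3$.

On the support, $u_{ij}/p_{ij}=\alpha_i/(c\alpha_j)$, with $\alpha_1=1$ and $\alpha_i=\gamma_i/\sqrt{\pi_i}$ for $i\ge2$. So $u\in\mathcal S(p)$. The values of $c\,u_e^2/p_e$ at $(i,i)$, $(i,1)$ and $(1,i)$ are $u_{ii}$, $\gamma_i^2$ and $\pi_i$. Hence $u=\mathcal I_{a,b}(p)$, and the first two assertions hold.

*Choice of the sample sizes.* Write $n=n_l$, $x=\hat p^{[n]}$ and $y=u^{[n]}$. We choose the $n_l$ so that the probabilities of the following two events tend to $1$ as $l\to\infty$:

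- (E1) $x_e/p_e\in[1/2,2]$ at $(1,1)$, and at $(i,i)$ and $(1,i)$ for all $i\in B_l$;
- (E2) $x_{i1}=0$ for all $i\ge k_{l+1}$.

Event (E1) involves finitely many cells, whose probabilities have positive lower bounds that do not depend on the sample sizes. By Chebyshev's inequality, it suffices to take $n_l$ large. For (E2), a union bound shows that it suffices to have $n_l\ge2^l|B_l|\,n_{l-1}$ for all $l\ge2$.

*The marginal error.* Apply (2.2) to the diagonal table with entries $a_i\mathbf 1(x_{ii}>0)$. Since $\mathrm P(x_{ii}=0)\le\exp(-np_{ii})\le(np_{ii})^{-1/2}$ and $p_{ii}\ge3c_1a_i/4$,
$$
\mathbb E\operatorname{err}(y)\le2\sum_ia_i(np_{ii})^{-1/2}=O(n^{-1/2}).\tag{D.1}
$$
For $i\ge2$, let $\omega_i=|y_{i1}-y_{1i}|=|y_{i+}-y_{+i}|$. As $a=b$, we have $\sum_i\omega_i\le\operatorname{err}(y)$.

*The block $B_l$ is underestimated.* Let $i\in B_l$ and assume (E1). If $x_{i1}>0$, apply (2.1), for both $y$ and $u$, to the cycle on the rows and columns $1$ and $i$. Since $y_{jj}\le a_j\le4u_{jj}/3$ for all $j$,
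$$
\frac{y_{i1}y_{1i}}{\mu_i^2}
=\frac{x_{i1}}{p_{i1}}\cdot\frac{x_{1i}}{p_{1i}}\cdot\frac{p_{ii}p_{11}}{x_{ii}x_{11}}\cdot\frac{y_{ii}y_{11}}{u_{ii}u_{11}}
\le16\,\frac{x_{i1}}{p_{i1}}.
$$
Hence
$$
y_{i1}\le4\mu_i\sqrt{x_{i1}/p_{i1}}+\omega_i,
$$
and this is also true if $x_{i1}=0$. Because $nx_{i1}$ is an integer, it is at least its own square root, so
$$
\mathbb E\sqrt{x_{i1}/p_{i1}}\le\sqrt{np_{i1}}\le1/16.
$$
Put $\Delta=\sum_{i\in B_l}\mu_i\ge lk_l/(32\sqrt n)$. By Markov's inequality, with probability at least $1/2-o(1)$, both (E1) and (E2) hold and
$$
\sum_{i\in B_l}y_{i1}\le\Delta/2+\operatorname{err}(y).
$$

On this event, split the first column into the rows before, in and after $B_l$. This gives
$$
\operatorname{err}(y)\ge\sum_{i\ge1}(u_{i1}-y_{i1})\ge-k_l\|y-u\|_\infty+\Delta/2-\operatorname{err}(y).
$$
Therefore $\sqrt n\|y-u\|_\infty\ge l/64-2\sqrt n\operatorname{err}(y)$. Together with (D.1), this proves the third assertion. ∎

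**Proof of Proposition 4.2.** Let $\mathcal K$ be an infinite set of integers $k\ge2$ such that the intervals $[k,2k]$ are disjoint. For $k\in\mathcal K$, put $e_k=(k,2k)$ and $\lambda_k=16k^{-2/k}\in[1,16]$. Define tables $\tilde u$ and $\tilde p$ by
$$
\begin{aligned}
&\tilde u_{ii}=2^{-i},&&\tilde p_{ii}=2^{-i},&&i\ge1,\\
&\tilde u_{i+1,i}=2^{-i},&&\tilde p_{i+1,i}=\lambda_k2^{-i},&&k\le i<2k,\ k\in\mathcal K,\\
&\tilde u_{e_k}=16^{-k},&&\tilde p_{e_k}=k^2\,256^{-k},&&k\in\mathcal K,
\end{aligned}
$$
with all other entries zero. Their total masses lie in $[1,18]$ for every choice of $\mathcal K$. Normalize them to p.m.f.s $u$ and $p$, and let $a$ and $b$ be the margins of $u$. Then $a_i+b_i=O(2^{-i})$.

The support consists of isolated diagonal cells and, for each $k\in\mathcal K$, one cycle $C_k$ with $2k+2$ cells. Since $\tilde u_{e_k}/\tilde p_{e_k}=\lambda_k^k$, we have $u\in\mathcal S(p)$.

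Consider the sum $\sum_eu_ep_e^{-1/2}\psi(p_e)$. The cells other than the $e_k$ give terms of order at most $i2^{-i/2}$. The cell $e_k$ gives a term of order $\psi(p_{e_k})/k$. This tends to zero as $k\to\infty$, uniformly in the choice of $\mathcal K$, because $\log(1/p_{e_k})$ is of order $k$. The sum is therefore finite if $\mathcal K$ is sparse enough. Then $u=\mathcal I_{a,b}(p)$ and $\bar\sigma<\infty$, so Proposition 3.1 applies.

An array $g\in L^2(u)$ is orthogonal to $\mathcal A$ if and only if $m(ug)=0$. So the arrays $\chi_{C_k}/u$ form an orthogonal basis of the orthogonal complement of $\mathcal A$. For every $e\in C_k$, it follows that
$$
|\kappa^e_{e_k}|=\frac{1/u_{e_k}}{\sum_{f\in C_k}1/u_f}\ge\frac{16^k}{16^k+4\cdot4^k}\ge\frac12.\tag{D.2}
$$
By (3.3), the standard deviation of $G_e$ is at least $u_{e_k}/(2\sqrt{p_{e_k}})\ge1/(36k)$ on each of the $2k+2$ cells of $C_k$. Thus $\mathbb E\|G\|_1=\infty$.

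Suppose that $\sqrt n\|u^{[n]}-u\|_1$ were bounded in probability. The norm $\|\cdot\|_1$ is lower semicontinuous on $c_0$, so the portmanteau theorem would give $\|G\|_1<\infty$ almost surely. By Fernique's theorem, an almost surely finite measurable seminorm of a Gaussian vector is integrable (see Ledoux and Talagrand, 1991, Section 3.1). This is a contradiction. ∎

**Remark D.1.** The two examples justify the last claims of Remark 2.5. In the second example, (D.2) gives $\|J\mathbf 1_{e_k}\|_1\ge k+1$, so $J$ is not bounded on $\ell^1$.

In the first example, take $e=(i,1)$ with $i\ge2$. The identity $m(u\kappa^e)=0$ gives $\kappa^e_{i1}=\kappa^e_{1i}$. Therefore
$$
\mu_i\kappa^e_e=\|\kappa^e\|_{L^2(u)}^2\ge2\mu_i(\kappa^e_e)^2,
$$
so $\kappa^e_e\le1/2$. For $x=p-p_e\mathbf 1_e$, we have $\xi(x)=-\mu_i\mathbf 1_e$, and every fit $y$ of $x$ vanishes at $e$. Hence $\|y-u-J\xi(x)\|_\infty\ge\|\xi(x)\|_1/2$, although $\|\xi(x)\|_1\to0$ as $i\to\infty$.

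**Proof of Proposition 4.3.** For $k\ge1$ and $l\in\mathbb Z/3\mathbb Z$, we define two cells $e^+_{k,l}$ and $e^-_{k,l}$. Both have first coordinate $(k,l)$. Their second coordinates are $(k,l)$ and $(k,l+1)$, respectively. The third coordinate is:

- $(k,+)$ for $e^+_{k,0}$, $e^-_{k+1,1}$ and $e^-_{k+1,2}$;
- $(k,-)$ for $e^-_{k,0}$, $e^+_{k+1,1}$ and $e^+_{k+1,2}$;
- $0$ for the four remaining cells $e^\pm_{1,1}$ and $e^\pm_{1,2}$.

An array on these cells has zero first and second margins if and only if its value at $e^\pm_{k,l}$ is $\pm\theta_k$ for some sequence $(\theta_k)$. Its third margin then vanishes if and only if $\theta_k=2\theta_{k+1}$ for all $k$. So the arrays with zero margins are the multiples of the array $F$ given by $F(e^\pm_{k,l})=\pm2^{-k}$.

Let $c=2/9$ and define the p.m.f. $p$ by
$$
p(e^+_{k,l})=c\,3^{-k},\qquad p(e^-_{k,l})=c\,2^{-k}.
$$
The p.m.f.s supported in $\operatorname{supp}(p)$ with the margins of $p$ are exactly the $p+\theta F$ with $0\le\theta\le c$. The sum $S=\sum_eF_e^2/p_e$ is finite. Since the Kullback–Leibler divergence is at most the chi-square divergence,
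$$
0\le\Psi(\theta):=D(p+\theta F\|p)\le S\theta^2.
$$

For the first assertion, let $x_k$ be $p$ conditioned on the complement of $e^-_{k,0}$. Then $x_k\to p$ in $\ell^1$. The only element of the class supported in $\operatorname{supp}(x_k)$ is $p+cF$, and its divergence from $x_k$ is finite. Thus $\mathcal I(x_k)=p+cF\ne p$ for all $k$.

For the second assertion, let $e=e^+_{1,0}$, $e'=e^-_{1,0}$ and $x_t=p+t\mathbf 1_e-t\mathbf 1_{e'}$ with $|t|$ small. Up to a term that does not depend on $\theta$, the divergence $D(p+\theta F\|x_t)$ equals $\Psi(\theta)-\theta\lambda(t)$, where
$$
\lambda(t)=\frac12\log\frac{1+3t/c}{1-2t/c}\sim\frac{5t}{2c}\qquad(t\to0).
$$
Let $\theta(t)$ be the minimizer over $[0,c]$. For $t\le0$, we have $\theta(t)=0$. For small $t>0$, comparison with $\theta=\lambda(t)/(2S)$ gives
$$
-\theta(t)\lambda(t)\le\Psi(\theta(t))-\theta(t)\lambda(t)\le-\frac{\lambda(t)^2}{4S}.
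$$
So $\theta(t)\ge\lambda(t)/(4S)$. Hence $\mathcal I(x_t)_e=p_e+\theta(t)/2$ is not differentiable at $t=0$. ∎
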